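# A Short Proof of the Weighted Max-Norm Estimate of Additive Schwarz Iteration for Linear Complementarity Problems with an M-Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zeng, Li and Fukushima studied the additive Schwarz iteration on coordinate subspaces for a linear complementarity problem with an M-matrix. For positive weights of sum at most one, they proved that the error is dominated component-wise by the linear Schwarz iteration and contracts in a weighted max-norm. We give a short proof of this theorem. It rests on one inequality for a single local correction, and it uses no weak regular splittings, block decompositions or case analysis. The proof only requires the weights of the subdomains containing each index to have sum at most one. Under the same condition, we also recover monotone convergence from a super-solution.

*Keywords:* additive Schwarz iteration, linear complementarity problem, M-matrix, weighted max-norm

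## 1. Introduction

Given $A\in R^{n\times n}$ and $\phi,F\in R^n$, the linear complementarity problem (LCP) asks for a vector $x\in R^n$ with

$$x\ge\phi,\quad Ax-F\ge0,\quad (x-\phi)^T(Ax-F)=0. \tag{1.1}$$

Throughout, $A=(a_{jl})$ is an M-matrix: $a_{jl}\le0$ for $j\ne l$, and $A^{-1}$ exists and is nonnegative. Discretized obstacle problems are the standard example.

For the linear equation $Ax=F$, Frommer and Szyld [5] bounded the damped additive Schwarz iteration matrix $T_\theta$ in a weighted max-norm. Zeng, Li and Fukushima [10] carried this result over to (1.1). Their main result, Theorem 5.1 of [10], says that the errors satisfy $|\epsilon^{k+1}|\le T_\theta|\epsilon^k|$ for every initial point, that $T_\theta\ge0$, and that $\|T_\theta\|_w<1$ for some $w>0$. Later work treats multisplitting and asynchronous schemes by means of M-splittings [6], a multiplicative scheme for H-matrices [9], and a restricted scheme for a class of nonlinear problems [8]. We know of no simpler proof of the original theorem, and we take [10] as our point of comparison.

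The proof in [10] has two separate parts. The first studies $T_\theta$. It attaches a weak regular splitting to each subdomain to show that $T_\theta\ge0$, and it uses the spectral radius of an auxiliary matrix to show that the Schwarz preconditioner is nonsingular. The second part compares local and global solutions in three cases, and then identifies the resulting bound with $T_\theta|\epsilon^k|$ by a computation with permuted block matrices.

Our aim is to show that most of this work can be avoided. We estimate the *change* in the absolute error caused by one local correction. This change vanishes outside the subdomain, so one multiplication by the local inverse bounds it, and the bound is already the corresponding term of $T_\theta$. No block computation arises. Moreover, this step uses no property of $T_\theta$. Since the initial error is arbitrary, $T_\theta\ge0$ then *follows from* the error estimate, and the splittings are not needed. The norm bound only requires that the subdomains cover all indices, so the spectral argument is not needed either.

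Several ingredients are borrowed. The fixed-point form of complementarity, and its use with the nonexpansiveness of the maximum, are classical in the study of projected iterations; see Mangasarian [7], Ahn [1] and [4, Chapter 5]. The intermediate inequality (4.2) below, which we obtain from this form in one line, is equivalent to Lemma 5.4 of [10]. The weight vector $w$ is the one used in [5, 10].

Section 2 recalls the scheme, and Section 3 puts the local problems in fixed-point form. Section 4 proves the main theorem. Section 5 adds a short proof of the other result of [10], monotone convergence.

## 2. Additive Schwarz Iteration Scheme

Inequalities, absolute values, maxima and minima of vectors are taken component-wise. Let $J_1,\dots,J_m$ be nonempty, possibly overlapping index sets with

$$J_1\cup\dots\cup J_m=\{1,\dots,n\}. \tag{2.1}$$

Let $R_i$ consist of the rows of the identity matrix indexed by $J_i$, and put $A_i=R_iAR_i^T$. This is the setting of [10].

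We use two textbook facts [3, 4], which are also taken as known in [10]. Every principal submatrix of an M-matrix is an M-matrix, so $A_i^{-1}\ge0$. Every LCP with an M-matrix has exactly one solution, so the scheme below is well defined. No other result is quoted in the proofs.

Fix positive weights $\theta_1,\dots,\theta_m$ and any $x^0\in R^n$. The iterate $x^{k+1}$ is computed from $x^k$ as follows.

**Substep 1 (restriction):** For each $i$, find the vector $x^{k,i}$ for which

$$x^{k,i}-R_i(\phi-x^k)\quad\text{and}\quad A_ix^{k,i}-R_i(F-Ax^k) \tag{2.2}$$

are nonnegative and orthogonal to each other.

**Substep 2 (prolongation):** Put $z^{k,i}=R_i^Tx^{k,i}$. This vector vanishes outside $J_i$.

**Substep 3 (correction):** Put

$$x^{k+1}=x^k+\sum_{i=1}^m\theta_iz^{k,i}. \tag{2.3}$$

We write $\bar x$ for the solution of (1.1), and set

$$\epsilon^k=x^k-\bar x,\qquad T_\theta=I-\sum_{i=1}^m\theta_iR_i^TA_i^{-1}R_iA .$$

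Our condition on the weights is

$$\sigma_j:=\sum_{i:\,j\in J_i}\theta_i\le1,\qquad j=1,\dots,n. \tag{2.4}$$

**Remark 1** *The hypothesis $\sum_{i=1}^m\theta_i\le1$ of [10] implies (2.4). For equal weights $\theta$, (2.4) reads $\theta\le1/q$, where $q$ is the largest number of subdomains sharing an index. This condition is familiar from the linear theory [2, 5].*

**Definition 1** *For a vector $w>0$, the weighted max-norm is $\|y\|_w=\max_j|y_j|/w_j$. The induced matrix norm is denoted by the same symbol.*

## 3. Preliminaries

Since the off-diagonal entries of $A$ are nonpositive, we can fix $\tau>0$ so small that $P=I-\tau A\ge0$. Define

$$\Phi(x)=\max\{\phi,\;Px+\tau F\}.$$

The scalar inequality $|\max\{c,s\}-\max\{c,t\}|\le|s-t|$ gives

$$|\Phi(x)-\Phi(y)|\le P|x-y|,\qquad x,y\in R^n. \tag{3.1}$$

**Lemma 3.1** *We have $\bar x=\Phi(\bar x)$. For all $k$ and $i$, the vector $y=x^k+z^{k,i}$ satisfies $R_iy=R_i\Phi(y)$.*

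**Proof** Two vectors are nonnegative and orthogonal exactly when their minimum is zero, and

$$x-\Phi(x)=\min\{x-\phi,\;\tau(Ax-F)\}. \tag{3.2}$$

This proves the first assertion. It also proves the second, because the two vectors in (2.2) are $R_i(y-\phi)$ and $R_i(Ay-F)$. $\square$

## 4. Weighted Max-Norm Bounds

We begin with the effect of one local correction on the absolute error.

**Lemma 4.1** *For all $k$ and $i$,*

$$|\epsilon^k+z^{k,i}|-|\epsilon^k|\le-R_i^TA_i^{-1}R_iA\,|\epsilon^k|. \tag{4.1}$$

**Proof** Let $y=x^k+z^{k,i}$ and $d=|y-\bar x|=|\epsilon^k+z^{k,i}|$. By Lemma 3.1 and (3.1),

$$R_id=R_i|\Phi(y)-\Phi(\bar x)|\le R_iPd,\qquad\text{that is,}\qquad R_iAd\le0. \tag{4.2}$$

Since $z^{k,i}$ vanishes outside $J_i$, we have $d=|\epsilon^k|+R_i^Tu$ for some vector $u$. Then (4.2) reads $A_iu\le-R_iA|\epsilon^k|$. Multiplying by $R_i^TA_i^{-1}\ge0$ gives (4.1). $\square$

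Averaging these inequalities yields the main theorem.

**Theorem 4.1** *Let $A$ be an M-matrix, let (2.1) hold, and let the positive weights $\theta_i$ satisfy (2.4), as they do when $\sum_{i=1}^m\theta_i\le1$. Then for every $x^0\in R^n$ and every $k\ge0$,*

$$0\le|\epsilon^{k+1}|\le T_\theta|\epsilon^k|, \tag{4.3}$$

*and the matrix $T_\theta$ is nonnegative. Furthermore, there are $w>0$ and $\gamma\in(0,1)$, independent of $x^0$, $\phi$ and $F$, such that $\|T_\theta\|_w\le\gamma$ and*

$$\|\epsilon^{k+1}\|_w\le\big\|\,T_\theta|\epsilon^k|\,\big\|_w\le\gamma\|\epsilon^k\|_w. \tag{4.4}$$

**Proof** Since $z^{k,i}_j=0$ for $j\notin J_i$, (2.3) gives

$$\epsilon^{k+1}_j=(1-\sigma_j)\,\epsilon^k_j+\sum_{i:\,j\in J_i}\theta_i\,(\epsilon^k_j+z^{k,i}_j).$$

All coefficients here are nonnegative by (2.4). Hence the triangle inequality and Lemma 4.1 yield

$$|\epsilon^{k+1}|\le|\epsilon^k|+\sum_{i=1}^m\theta_i\big(|\epsilon^k+z^{k,i}|-|\epsilon^k|\big)\le T_\theta|\epsilon^k|,$$

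which is (4.3).

Given any $v\ge0$, start the iteration at $x^0=\bar x+v$. Then (4.3) gives $T_\theta v\ge|\epsilon^1|\ge0$. Thus $T_\theta\ge0$.

Let $e=(1,\dots,1)^T$ and $w=A^{-1}e$. A nonsingular nonnegative matrix has positive row sums, so $w>0$ and $A_i^{-1}R_ie>0$. Since the sets $J_i$ cover all indices,

$$T_\theta w=w-\sum_{i=1}^m\theta_iR_i^T\big(A_i^{-1}R_ie\big)<w.$$

Choose $\gamma\in(0,1)$ with $T_\theta w\le\gamma w$. For every $y\in R^n$ we then have

$$|T_\theta y|\le T_\theta|y|\le\|y\|_w\,T_\theta w\le\gamma\|y\|_w\,w.$$

So $\|T_\theta\|_w\le\gamma$, and (4.4) follows by taking norms in (4.3). $\square$

**Corollary 4.1** *Under the assumptions of Theorem 4.1, $\|x^k-\bar x\|_w\le\gamma^k\|x^0-\bar x\|_w$. In particular, $x^k\to\bar x$ for every $x^0\in R^n$.*

**Remark 2** *In the report version of [10], the middle term of (4.4) is printed as $\|T_\theta\epsilon^k\|_w$ in the statement (5.9), whereas the proof there establishes (4.4). The absolute value is needed. Take*

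$$A=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\quad \phi=0,\quad F=\begin{bmatrix}-1\\-1\end{bmatrix},\quad x^0=\begin{bmatrix}1\\-1\end{bmatrix},$$

*with $J_1=\{1\}$, $J_2=\{2\}$ and $\theta_1=\theta_2=\frac12$. Then $\bar x=0$, $\epsilon^1=\frac12x^0$ and $T_\theta\epsilon^0=\frac14x^0$, so $\|\epsilon^1\|_w>\|T_\theta\epsilon^0\|_w$ for every $w>0$.*

**Remark 3** *Condition (2.4) is necessary for $T_\theta\ge0$. Indeed, $R_i^TA_i^{-1}R_iA$ fixes the $j$-th unit vector if $j\in J_i$, and its $j$-th row is zero otherwise. The $j$-th diagonal entry of $T_\theta$ is therefore $1-\sigma_j$.*

## 5. Monotone Convergence

The fixed-point form also gives Theorem 4.1 of [10]. By (3.2), the set of super-solutions of (1.1) is

$$S=\{x: x\ge\phi,\ Ax\ge F\}=\{x:x\ge\Phi(x)\}.$$

**Theorem 5.1** *Let the assumptions of Theorem 4.1 above hold, and let $x^0\in S$. Then $x^k\to\bar x$, and for all $k\ge0$ we have $x^k\in S$ and $\bar x\le x^{k+1}\le x^k$.*

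**Proof** Suppose that $x^k\in S$. Write $z=z^{k,i}$ and $z^+=\max\{z,0\}$. By Lemma 3.1 and $x^k\ge\Phi(x^k)$,

$$R_iz\le R_i\big(\Phi(x^k+z)-\Phi(x^k)\big)\le R_i\max\{0,Pz\}\le R_iPz^+.$$

Since $z$ vanishes outside $J_i$ and $Pz^+\ge0$, it follows that $z^+\le Pz^+$, that is, $Az^+\le0$. Multiplying by $A^{-1}\ge0$ gives $z^+=0$. Thus every $z^{k,i}$ is nonpositive, and $x^{k+1}\le x^k$.

For $j\in J_i$, Substep 1 gives $z_j\ge-(x^k-\phi)_j$ and $(Az)_j\ge-(Ax^k-F)_j$. For $j\notin J_i$, we have $z_j=0$ and $(Az)_j=\sum_{l\ne j}a_{jl}z_l\ge0$. Inserting these bounds in (2.3), we obtain for every $j$

$$(x^{k+1}-\phi)_j\ge(1-\sigma_j)(x^k-\phi)_j\ge0,$$

$$(Ax^{k+1}-F)_j\ge(1-\sigma_j)(Ax^k-F)_j\ge0.$$

Hence $x^{k+1}\in S$. By induction, the sequence stays in $S$ and is nonincreasing. It converges to $\bar x$ by Corollary 4.1, so every term is at least $\bar x$. $\square$

## 6. Conclusion

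For an LCP with an M-matrix and coordinate subdomains, the weighted max-norm theorem of Zeng, Li and Fukushima reduces to the local inequality (4.1). Averaging it gives the component-wise error bound. That bound forces $T_\theta\ge0$, and evaluating $T_\theta$ at $A^{-1}e$ gives the contraction. The argument applies to all positive weights for which $T_\theta$ is nonnegative, namely those satisfying (2.4), and these include all the weights allowed in [10].
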